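# Fixed Point Sets of Smooth Nonexpansive Mappings and Convex Feasibility Problems in $L_p$ Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine which nonempty sets in a real separable space $L_p(\mu)$, $1<p<\infty$, $p\ne2$, are fixed point sets of nonexpansive self-mappings with a Lipschitz derivative. The closed affine hull of the fixed point set $C$ of any nonexpansive self-mapping is a translate of an isometric copy of an $L_p$-space. We prove that the mapping can be chosen smooth if and only if $C$ is invariant under translations by the atomless part of that space. The condition is necessary as soon as the derivative is uniformly continuous near one fixed point, and it is sufficient for a mapping of class $C^\infty$ with bounded derivatives. It excludes the positive cone and the box $\{|x|\le1\}$ of $L_p(0,1)$. Uniform continuity cannot be weakened to continuity: the box is the fixed point set of a nonexpansive mapping of class $C^1$.

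**Mathematics Subject Classification:** 47H09, 47H06, 46B04

**Keywords:** Accretive operators, nonexpansive retract, Fréchet derivative, contractive projection, convex feasibility problem

## 1. Introduction

Let $E=L_p(\mu)$ be a real separable space, where $\mu$ is $\sigma$-finite and $1<p<\infty$. Put $q=p/(p-1)$ and denote the pairing of $L_p$ with $L_q$ by $\langle\cdot,\cdot\rangle$. The symbol $\lesssim$ hides a constant that depends only on $p$.

**Definition 1.1.** For a number or a function $x$, put $Jx=|x|^{p-1}\operatorname{sgn}x$. For $x\in E$ this is a positive multiple of the value of the normalized duality mapping. The mapping $J:L_p\to L_q$ is uniformly continuous on bounded sets.

**Definition 1.2.** A mapping $T$ is *nonexpansive* if $\|Tx-Ty\|\le\|x-y\|$ on its domain. A mapping $A$ is *accretive* if $\langle Ax-Ay,J(x-y)\rangle\ge0$ on its domain.

If $T$ is nonexpansive, then $I-T$ is accretive. Derivatives of mappings are Fréchet derivatives. A differentiable mapping on a convex open set is accretive exactly when its derivative at every point is accretive.

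**Definition 1.3.** A nonempty set $C\subset E$ is *contractive* if it is the fixed point set $F(T)$ of a nonexpansive mapping $T:E\to E$.

Such a set is closed and convex, and by Bruck [7] it is the range of a nonexpansive retraction of $E$. The space $Y=\overline{\operatorname{span}}(C-C)$ is isometric to an $L_p$-space (see Lemma 2.1). Hence
$$Y=Y_a\oplus_pY_c,\tag{1.1}$$
where $Y_a$ is isometric to $l_p(\Gamma)$ with $\Gamma$ at most countable, and $Y_c$ is either $\{0\}$ or isometric to $L_p(0,1)$. For $p\ne2$ this decomposition is unique, since linear isometries preserve disjointness.

**Definition 1.4.** For $p\neq 2$, we call $Y_c$ the space of *atomless directions* of $C$.

Consider the convex feasibility problem
$$\text{find } x\in C=\bigcap_{i=1}^NF(T_i),\tag{1.2}$$
with nonexpansive $T_i:E\to E$. Buong and Tuyen [9], following [8], approach it by the finite-dimensional scheme
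$$\tilde c_n\Big(\sum_{i=1}^NP_n(I-T_i)v_{n+1}+\alpha_nv_{n+1}\Big)+v_{n+1}-v_n=\gamma_n(v_n-v_{n-1}),\tag{1.3}$$
where the $P_n$ are projections of finite rank. Their convergence statement [9, Theorem 2.3] assumes that
$$\|T_i'(x)-T_i'(y)\|\le L_i\|x-y\|,\tag{1.4}$$
which we understand to hold for all $x,y\in E$.

Problem (1.2) depends only on the sets $F(T_i)$, and a set is the fixed point set of many mappings. One may therefore ask whether (1.4) can always be arranged by a better choice of the mappings and, if not, which sets it allows.

For analytic mappings the following is known.

**Theorem 1.1** [13, Proposition 1.1]. *In a strictly convex Banach space, a nonempty fixed point set of a real analytic nonexpansive self-mapping is an affine subspace.*

This uses analytic continuation along lines and fails for $C^\infty$ mappings, even on $\mathbb R$. Indeed, Azagra and Ferrera [2] showed that every nonempty closed convex subset of a separable Banach space is the set of minimizers of a convex $C^\infty$ function. Their device of summing over half-spaces settles our question for $p=2$.

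Contractive sets have been studied without smoothness assumptions by Beauzamy and Maurey [3, 4], and Davis and Enflo [10] described them in $l_p$ by half-spaces. In $L_p(0,1)$ the positive cone and all order intervals are contractive, since truncation is nonexpansive. Truncation is not Fréchet differentiable, but this says nothing about other, nonlocal mappings with the same fixed points. Rigidity under a different hypothesis, local compactness of $I-T$, is studied in [11]. We know of no earlier description of the fixed point sets allowed by (1.4).

In this paper we show that, for $p\ne2$, they are exactly the contractive sets with $C+Y_c=C$ (Theorem 2.5). The main step is a uniqueness theorem for accretive mappings whose derivative is uniformly continuous and vanishes along a segment (Theorem 2.4). Theorem 2.8 shows that the description fails for mappings of class $C^1$, even if (1.4) is kept for all $x\in E$ and $y\in C$. No result of [8, 9] is used.

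## 2. Main results

We begin with three lemmas. The first two contain known facts, with proofs in the form that we need.

The *mean* of $y_1,\dots,y_k\in E$ with weights $\lambda_i>0$ is the unique minimizer $z$ of $\sum\lambda_i\|y_i-z\|^p$. It is determined pointwise by $\sum\lambda_iJ(y_i-z)=0$.

**Lemma 2.1** (cf. [3, 4]). *Let $T:E\to E$ be nonexpansive and let $0\in C=F(T)$.*

*(i) $C$ contains all means of its points.*

*(ii) $Y=\overline{\operatorname{span}}\,C$ is the range of a nonexpansive linear projection and is isometric to an $L_p$-space.*

*(iii) If $P$ is a nonexpansive linear projection and $PTy=y$, then $y\in C$.*

*(iv) If $p\ne2$, $E=Z\oplus_pL_p(0,1)$, and $C$ contains a ball of $L_p(0,1)$ centered at $0$, then $C\supset L_p(0,1)$.*

*Proof.* (i) Applying $T$ does not increase the function being minimized, so $T$ fixes its unique minimizer.

(ii) Let $R$ be a nonexpansive retraction onto $C$. For a finite set $W\subset\operatorname{span}C$, convexity gives $z\in C$ and $\varepsilon>0$ with $z+\varepsilon W\subset C$. The mapping $x\mapsto(R(z+\varepsilon x)-z)/\varepsilon$ is nonexpansive, takes values in $Y$, and fixes $W\cup\{0\}$. As $W$ increases, a pointwise weak cluster point of these mappings is a nonexpansive retraction onto $Y$.

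By a theorem of Lindenstrauss, a reflexive subspace that is a nonexpansive retract is the range of a nonexpansive linear projection [5, Chapter 7]. The range of such a projection in $L_p$ is isometric to an $L_p$-space [1, 6].

(iii) We have $\|Ty\|\le\|y\|=\|P(y+Ty)/2\|\le\|(y+Ty)/2\|$. Strict convexity gives $Ty=y$.

(iv) The numbers $(h_1,h_2,h_3)=(1,1,-2^{1/(p-1)})$ satisfy $\sum Jh_i=0$ and $\sum h_i\ne0$. Hence $\theta^p:=\frac13\sum|1+\delta h_i|^p<1$ for some small real $\delta$.

Given $f\in L_p(0,1)$, split $(0,1)$ into three sets carrying equal parts of $\int|f|^p$. Multiply $f$ on these sets by the numbers $1+\delta h_i$, taken in their three cyclic orders. The resulting three functions have norm $\theta\|f\|$, and their mean with equal weights is $f$. By (i), the radius of the ball contained in $C$ can be multiplied by $1/\theta$ repeatedly. ∎

**Lemma 2.2** (cf. [10]). *Let $p\ne2$ and let $\Gamma$ be at most countable. Let $D\subset l_p(\Gamma)$ be a closed convex set that contains $0$, has dense span and is stable under means. Then $D$ is an intersection of at most countably many closed half-spaces, each involving at most two coordinates.*

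*Proof.* Let $D_n\subset\mathbb R^n$ be the projection of $D$ on the first $n$ coordinates. It is convex, stable under means, and has interior points. Its closure is the intersection of its supporting half-spaces at the boundary points where the supporting hyperplane is unique [17, Theorem 18.8]. Let $z$ be such a point, with outer normal $\phi$.

Suppose that $\sum\lambda_iJx_i=0$ with $\lambda_i>0$ and $\phi(x_i)<0$. Choose $h$ with $\phi(h)>0$ and $\phi(x_i+h)<0$ for all $i$. For small $\varepsilon>0$ the points $z+\varepsilon(x_i+h)$ are interior to $D_n$, while their mean $z+\varepsilon h$ is outside $D_n$. This is impossible, so $0$ is not in the convex hull of $J\{\phi<0\}$. Separation and the oddness of $J$ give $w\ne0$ such that $\langle w,Jx\rangle=0$ on $\ker\phi$.

Let $e_i$ be the unit vectors. If $\phi_i=0$, then $x=e_i$ gives $w_i=0$. For the other indices, $x=e_i/\phi_i-e_k/\phi_k$ shows that $w_i/J\phi_i$ has a common value $\lambda\ne0$. If there were three such indices, then $x=e_i/\phi_i+e_k/\phi_k-2e_l/\phi_l$ would give $\lambda(2-2^{p-1})=0$. Thus $\phi$ involves at most two coordinates.

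It follows that the closure of $D$ in $l_p(\Gamma)$ under coordinatewise convergence is an intersection of half-spaces of the required type. By separability, countably many suffice. If $D$ is bounded, this closure is $D$, because $D$ is weakly closed. In that case $D$ is also stable under the coordinatewise median of three points, since each of these half-spaces is.

In general, given $x,y\in D$, choose $g\in l_p(\Gamma)$ dominating $|x|$, $|y|$ and the moduli of suitable positive multiples of the terms of a dense sequence in $D$. The bounded case applies to $D\cap[-g,g]$ and gives $\operatorname{med}(0,x,y)\in D$. Now let $y_k\in D$ tend coordinatewise to $y\in l_p(\Gamma)$. Dominated convergence gives, with both limits in norm,
$$y=\lim_k\lim_l\operatorname{med}(0,y_k,y_l)\in D.\qquad∎$$

The next lemma says that an accretive matrix is controlled by its diagonal. Related splitting arguments are used for numerical radii in [15].

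**Lemma 2.3.** *Let $p\ne2$. There is a constant $K=K(p)$ with the following property. If a real square matrix satisfies $\sum_{i,k}M_{ik}h_kJh_i\ge0$ for all vectors $h$, then $M_{ii}\ge0$ and*
$$\Big|\sum_{i,k}M_{ik}f_kJg_i\Big|\le K\sum_iM_{ii}(|f_i|^p+|g_i|^p)\quad\text{for all } f,g.$$

*Proof.* The unit vectors give $M_{ii}\ge0$. Since $p\ne2$, the curve $\{(t,Jt):t\in\mathbb R\}$ lies in no half-plane, so its convex hull is $\mathbb R^2$. Hence the convex hull of some arc $|t|\le R$ contains $[-1,1]^2$.

By homogeneity, for either choice of sign there are independent, finitely valued random variables $h_i$ with
$$\mathbb Eh_i=f_i,\qquad\mathbb EJh_i=\pm Jg_i,\qquad|h_i|\le R\max\{|f_i|,|g_i|\}.$$
Taking expectations in the hypothesis gives
$$\pm\sum_{i\ne k}M_{ik}f_kJg_i+\sum_iM_{ii}\,\mathbb E|h_i|^p\ge0.$$
The assertion follows with $K=R^p+1$. ∎

Now consider an accretive mapping that vanishes to first order along a segment. We shall perturb the segment in two ways, which change the norm of its direction to orders $2$ and $p$, respectively. Uniform continuity of the derivative makes the mapping respond to both perturbations with the same coefficient $m$. The difference between the two orders then forces $m=0$.

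**Theorem 2.4.** *Let $p\ne2$ and $E=Z\oplus_pL_p(0,1)$, where $Z$ is an $L_p$-space, possibly $\{0\}$. Let $\Pi$ be the projection onto $L_p(0,1)$. Let $A$ be an accretive mapping from an open ball centered at $0$ into $E$, with uniformly continuous derivative. Assume that $e\in E$ satisfies $\Pi e\ne0$ almost everywhere, and that*
$$A(te)=0,\qquad A'(te)=0\qquad\text{for all small } |t|.$$
*Then $\Pi A(f)=0$ for all $f\in L_p(0,1)$ of sufficiently small norm.*

*Proof.* Scale $e$ so that $w=\Pi e$ has norm one. The operator $(Uf)(\omega)=w(\omega)f(\int_0^\omega|w|^p)$ is a surjective isometry of $L_p(0,1)$ taking $\mathbf 1$ to $w$. So we may assume that $\Pi e=\mathbf 1$. Replacing $A(x)$ by $A(\lambda x)$ with small $\lambda>0$, we may also assume that all hypotheses hold on the ball of radius $5\|e\|$. Both $A$ and $A'$ are bounded there.

*Step 1. Two random perturbations.* Let $n$ be a power of $2$, and let $\chi_1,\dots,\chi_{n^2}$ be the indicators of the dyadic intervals of length $n^{-2}$. Let $\epsilon_i,\epsilon_i'$ be symmetric random signs, and let $S$ be a uniformly distributed set of $n$ of the $n^2$ indices, all independent. Put
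$$\xi=\sum_i\epsilon_i\chi_i,\qquad\eta=n^{1/p}\sum_{i\in S}\epsilon_i'\chi_i.$$
Then $\|\xi\|=\|\eta\|=1$. Define $a_i(y)=n^2\langle A'(y)\chi_i,\chi_i\rangle$, so that
$$0\le a_i(y)\le\|A'(y)\|,\qquad|a_i(y)-a_i(\tilde y)|\le\|A'(y)-A'(\tilde y)\|.\tag{2.1}$$
For $\|x\|\le2\|e\|$ and $|s|,|\sigma|\le1$, put $X=x+s\xi+\sigma\eta$ and
$$m_n=\mathbb E\,\frac1{n^2}\sum_ia_i(X),\qquad b_n=\mathbb E\langle AX,Je\rangle,\qquad c_n=\mathbb E\langle AX,\mathbf 1\rangle.$$
These functions of $(x,s,\sigma)$ are uniformly bounded and equicontinuous on a separable set. Pass to a subsequence along which they converge pointwise to continuous functions $m\ge0$, $b$ and $c$. All three limits vanish at $(te,0,0)$ for $|t|\le2$.

We claim that
$$\mathbb E\,\frac1n\sum_{i\in S}a_i(X)\to m,\qquad\mathbb E\langle AX,\xi\rangle\to sm,\qquad\mathbb E\langle AX,J\eta\rangle\to\sigma m.\tag{2.2}$$

The first expression equals $n^{-2}\sum_i\mathbb E[a_i(X)\mid i\in S]$. The conditional law of $S$ is obtained by replacing a uniformly chosen element of $S$ by $i$ whenever $i\notin S$. This moves $X$ by at most $(2/n)^{1/p}$. The first limit now follows from (2.1) and the uniform continuity of $A'$.

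For the second, let $X^\pm$ be $X$ with $\epsilon_i=\pm1$. The average of $\epsilon_i\langle AX,\chi_i\rangle$ over $\epsilon_i$ is $\frac12\langle AX^+-AX^-,\chi_i\rangle$. This equals $s/n^2$ times the average of $a_i$ on $[X^-,X^+]$, a segment of length at most $2n^{-2/p}$ containing $X$. Summation over $i$ gives the second limit.

Likewise, for $i\in S$, the average of $n^{1/q}\epsilon_i'\langle AX,\chi_i\rangle$ over $\epsilon'_i$ is $\sigma/n$ times the average of $a_i$ on a segment of length at most $2n^{-1/p}$ containing $X$. So the third limit follows from the first.

*Step 2. A Harnack inequality for $m$.* Consider a segment
$$z_\theta=(x+\theta f,\ s+\theta\alpha,\ \sigma+\theta\beta),\qquad 0\le\theta\le1,$$
in the parameter set, where $f$ is a dyadic step function. Put $L=\|f\|_\infty+|\alpha|+|\beta|$ and $h=f+\alpha\xi+\beta\eta$. We may assume $L>0$.

Let $g\in\{\mathbf 1,\xi,\eta\}$. Both $|h/L|^p$ and $|g|^p$ are at most $1+|\eta|^p$. For large $n$, Lemma 2.3 with $M_{ik}=\langle A'(X)\chi_k,\chi_i\rangle$ therefore gives
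$$|\langle A'(X)h,Jg\rangle|\le2KL\Big(\frac1{n^2}\sum_ia_i(X)+\frac1n\sum_{i\in S}a_i(X)\Big).$$
Take expectations, integrate along the segment, and use (2.2) with bounded convergence. We obtain
$$|H(z_1)-H(z_0)|\le4KL\int_0^1m(z_\theta)\,d\theta\qquad\text{for } H=c,\ sm,\ \sigma m.\tag{2.3}$$

Suppose that $\max\{|s|,|\sigma|\}\ge r>0$ at every point of the segment. Applied to subsegments, (2.3) shows that $m(z_\theta)$ is Lipschitz in $\theta$, with derivative at most $(4K+1)Lm(z_\theta)/r$ in modulus almost everywhere. By Gronwall's inequality,
$$m(z_1)\le m(z_0)\exp\big((4K+1)L/r\big).\tag{2.4}$$

*Step 3. Accretivity in directions close to $e$.* In this step and the next we take $x=te$ and use $t$ as the first coordinate. For $|\alpha|\le1$ put
$$\varphi(\alpha)=\frac{J(1+\alpha)+J(1-\alpha)}2-1,\qquad\psi(\alpha)=\frac{J(1+\alpha)-J(1-\alpha)}2.$$
The function $\varphi$ is even and $|\varphi(\alpha)|\lesssim\alpha^2$. The function $\psi$ is odd and $1\lesssim\psi(\alpha)/\alpha\lesssim1$. For $|\alpha|,|\beta|\le1$,
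$$J(e+\alpha\xi+\beta\eta)=Je+\varphi(\alpha)\mathbf 1+\psi(\alpha)\xi+J(\beta)J\eta+o(1)$$
in $L_q$ as $n\to\infty$, uniformly in the random choices. Indeed, the identity is exact off the support of $\eta$. That support has measure $1/n$, and on it both sides are $J(\beta\eta)+o(1)$ by the uniform continuity of $J$.

Together with accretivity and (2.2), this shows that
$$\Phi_{\alpha,\beta}=b+\varphi(\alpha)c+\big(\psi(\alpha)s+J(\beta)\sigma\big)m\tag{2.5}$$
is nondecreasing along segments with direction $(1,\alpha,\beta)$.

Put $p_1=\min\{p,2\}$ and $p_2=\max\{p,2\}$. For $\tau,\rho\in[0,1]$, let $G(\tau,\rho)$ be the maximum of $m$ on the box $|t|\le\tau$, $|s|,|\sigma|\le\rho$. On this box, (2.3) applied from $(t,0,0)$ gives
$$|c|\lesssim\rho\,G(\tau,\rho).\tag{2.6}$$
Compare $(t,s,\sigma)$ with $(t-1,0,0)$ by means of $\Phi_{s,\sigma}$, and with $(t+1,0,0)$ by means of $\Phi_{-s,-\sigma}$. We get $|b+\varphi(s)c|\le(\psi(s)s+|\sigma|^p)m$. Hence, on the same box,
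$$|b|\lesssim\rho^{p_1}G(\tau,\rho).\tag{2.7}$$

*Step 4. The function $m$ vanishes to infinite order.* Put $(u,v)=(s,\sigma)$ if $p>2$, and $(u,v)=(\sigma,s)$ if $p<2$. Points and directions are now written in the coordinates $(t,u,v)$.

Let $0<\alpha\le1$ and $|\beta|\le1$. By (2.5)–(2.7), in both cases the function that is nondecreasing in the direction $(1,\alpha,\beta)$ has the form $k(\alpha)um+R$, where
$$k(\alpha)\gtrsim\alpha^{p_1-1},\qquad|R|\lesssim\big(\rho^{p_1}+\rho\alpha^{p_1}+\rho|\beta|^{p_2-1}\big)G(\tau,\rho)\tag{2.8}$$
on the box.

Put $\gamma=\frac18\min\{p_1-1,\,p_2-p_1\}>0$. Let $\rho>0$ be so small that $\varepsilon:=\rho^\gamma\le\frac12$, and assume that $\tau:=|t|+\sqrt\rho\le1$. Compare the points
$$z=(t,\ \varepsilon\rho,\ \rho),\qquad z'=\big(t+\sqrt\rho,\ (1+\varepsilon)\varepsilon\rho,\ \rho/2\big).$$
Here $\alpha=\varepsilon^2\sqrt\rho$ and $\beta=-\sqrt\rho/2$. Since $p_1\le2$, (2.8) gives
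$$k(\alpha)\varepsilon\rho\gtrsim\varepsilon^3\rho^{(p_1+1)/2},$$
$$|R|\lesssim\big(\rho^{p_1}+\rho^{(p_2+1)/2}\big)G(\tau,\rho)\lesssim\varepsilon^4\rho^{(p_1+1)/2}G(\tau,\rho).$$
Dividing the monotonicity inequality by $k(\alpha)\varepsilon\rho$, we find that
$$m(z)-(1+\varepsilon)m(z')\lesssim\varepsilon\,G(\tau,\rho).$$
By (2.4), setting $u=0$ in $z$ or $z'$ changes $m$ by a factor $1+O(\varepsilon)$. Thus
$$m(t,0,\rho)-m(t+\sqrt\rho,0,\rho/2)\lesssim\rho^\gamma\,G(|t|+\sqrt\rho,\rho).\tag{2.9}$$

Apply (2.9) successively with $\rho,\rho/2,\rho/4,\dots$ and add the inequalities. The total displacement in $t$ is less than $4\sqrt\rho$, and $m$ is continuous and vanishes on the $t$-axis. Therefore
$$m(t,0,\rho)\lesssim\rho^\gamma\,G(|t|+4\sqrt\rho,\rho)\qquad\text{if } |t|+4\sqrt\rho\le1.$$
If $\max\{|u|,|v|\}=r>0$, then (2.4), used along the sides of a square, gives $m(t,u,v)\lesssim m(t,0,r)$. Consequently,
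$$G(\tau,\rho)\lesssim\rho^\gamma\,G(\tau+4\sqrt\rho,\rho)\qquad\text{if } \tau+4\sqrt\rho\le1.$$
Iteration yields $G(0,\rho)=O(\rho^{l\gamma})$ as $\rho\to0$, for every fixed positive integer $l$.

*Step 5. Conclusion.* For $0<r\le1$, inequality (2.4) and Step 4 give
$$m(0,0,r)\le\exp\big((4K+1)i\big)\,G(0,2^{-i}r)\to0\qquad(i\to\infty).$$
Let $f$ be a dyadic step function with $\|f\|\le1$. By (2.4), $m$ also vanishes at $x=f$, $(u,v)=(0,r)$. Letting $r\to0$, we obtain $n^{-2}\sum_ia_i(f)\to0$ along our subsequence.

Lemma 2.3 now gives $\langle A'(f)h,Jg\rangle=0$ for all dyadic step functions $h$ and $g$. By density, the restriction of $\Pi A$ to the unit ball of $L_p(0,1)$ has zero derivative. Since $A(0)=0$, this restriction is zero. ∎

We can now answer the question of the introduction.

**Theorem 2.5.** *Let $p\ne2$, let $C\subset E$ be a contractive set, and let $Y=Y_a\oplus_pY_c$ be as in (1.1). The following are equivalent.*

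*(i) $C=F(T)$ for a nonexpansive $T:E\to E$ that has a uniformly continuous derivative on a neighborhood of some point of $C$.*

*(ii) $C+Y_c=C$.*

*(iii) A translate of $C$ has the form $\{y\in Y:\phi_k(y)\le\theta_k\text{ for all }k\}$, with at most countably many (possibly no) functionals $\phi_k\in Y^*\setminus\{0\}$, where each $\ker\phi_k$ is the range of a nonexpansive linear projection of $Y$.*

*(iv) $C=F(T)$ for a nonexpansive $T:E\to E$ of class $C^\infty$ whose derivative of each positive order is bounded.*

*In particular, these conditions hold if and only if $C$ is the fixed point set of a nonexpansive mapping satisfying (1.4).*

*Proof.* (i)⇒(ii). Translate so that the given point is $0$. Let $P$ be a nonexpansive linear projection onto $Y$. By Lemma 2.1(iii), $PT|_Y$ has the fixed point set $C$, and it is as smooth as $T$. Thus we may assume that $E=Y$. There is nothing to prove if $Y_c=\{0\}$, so identify $Y_c$ with $L_p(0,1)$.

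Put $A=I-T$. If $x\in C$ is near $0$, convexity of $C$ gives $A'(x)(y-x)=0$ for all $y\in C$. These vectors span a dense subspace, so $A'(x)=0$.

Let $(y_k)_{k\ge1}$ be dense in $C$. Choose independent numbers $\lambda_k$, uniformly distributed on $[0,2^{-k}/(1+\|y_k\|)]$. Then $e=\sum\lambda_ky_k$ belongs to $C$. At almost every $\omega\in(0,1)$ the series converges absolutely and some $y_k(\omega)$ is nonzero, so $e(\omega)\ne0$ with probability one. By Fubini's theorem, some choice gives $\Pi e\ne0$ almost everywhere.

Move the origin to $t_0e$, with small $t_0>0$. Theorem 2.4 applies and gives $\Pi Tf=f$ for all small $f\in Y_c$. By Lemma 2.1(iii) and (iv), $Y_c\subset C$. A closed convex set that contains a linear subspace is invariant under translations by it. This proves (ii).

(ii)⇒(iii). Assume that $0\in C$. As above, $C$ is a contractive subset of $Y$. We have $C=D\oplus Y_c$, where $D=C\cap Y_a$ satisfies the hypotheses of Lemma 2.2. That lemma provides functionals $\phi_k$ involving one or two coordinates of $Y_a$.

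In the space of those coordinates, the kernel of $\phi_k$ has dimension at most one. By the Hahn–Banach theorem it is the range of a nonexpansive linear projection. Extend this projection by the identity on the complementary summand of $Y$.

(iii)⇒(iv). We may assume that $C$ itself has the stated form and contains $0$. Write the projections as $y\mapsto y-\phi_k(y)w_k$. Let $\chi(t)=\int_0^t\exp(-1/s)\,ds$ for $t>0$, and $\chi(t)=0$ for $t\le0$. For $k\ge1$ define
$$S_ky=y-\chi\big(\phi_k(y)-\theta_k\big)w_k,\qquad y\in Y.$$
Since $0\le\chi'\le1$, the operator $S_k'(y)$ is a convex combination of the identity and the projection. So $S_k$ is nonexpansive. Its derivatives are bounded, and $F(S_k)=\{\phi_k\le\theta_k\}$.

Put $S_0=I$. Choose positive weights $\lambda_k$ with sum one such that $\lambda_k\sup\|S_k^{(r)}\|\le2^{-k}$ for $1\le r\le k$. Then $T=\sum_k\lambda_kS_kP$ is nonexpansive, has the required smoothness and fixes $C$. If $Tx=x$, then $x\in Y$ and $x=\sum\lambda_kS_kx$ with $\|S_kx\|\le\|x\|$. Strict convexity gives $S_kx=x$ for all $k$, so $x\in C$.

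Finally, a mapping as in (iv) satisfies (1.4), and (1.4) implies (i). ∎

**Corollary 2.6.** *(a) Every contractive subset of $E$ is the fixed point set of a nonexpansive mapping satisfying (1.4) if and only if $p=2$ or $\mu$ is purely atomic.*

*(b) Let $p\ne2$, let the mappings in (1.2) satisfy (1.4), and let $C\ne\emptyset$. If $C$ contains no line, then $C-C$ lies in the closed span of at most countably many disjointly supported functions.*

*(c) Let $E=L_p(0,1)$, $p\neq2$, and let the mappings in (1.2) satisfy (1.4). If $C-C$ spans a dense subspace, then $T_1=\dots=T_N=I$.*

*Proof.* (a) If $p=2$, every nonempty closed convex set satisfies (iii), and the proof of (iii)⇒(iv) remains valid. Let $p\ne2$. If $\mu$ is purely atomic, then $Y_c=\{0\}$, because $L_p(0,1)$ does not embed in $l_p$. Otherwise the positive cone violates (ii).

(b), (c) By strict convexity, $C$ is the fixed point set of $N^{-1}\sum T_i$, which satisfies (1.4). Hence $C+Y_c=C$. In (b) this forces $Y=Y_a$, and the unit vectors of $Y_a$ are disjointly supported in $E$. In (c) we have $Y_c=E$, so $C=E$. ∎

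It remains to show that uniform continuity is needed in Theorem 2.5(i). The following lemma uses a smooth cutoff of basis expansions, a method of Moulis [16] and of Hájek and Johanis [12]. We need a version that nearly preserves the Lipschitz constant.

**Lemma 2.7.** *Let $E=L_p(0,1)$, let $U:B(x_0,2r)\to E$ be $L$-Lipschitz on an open ball of $E$, and let $\varepsilon>0$. Then there is a $C^1$ mapping $\tilde U$ on $B(x_0,r)$ with $\|\tilde U-U\|\le\varepsilon$ and $\|\tilde U'\|\le L+\varepsilon$ there.*

*Proof.* Write $x=\sum\Delta_nx$ for the Haar expansion. Its partial sum projections have norm one, and $\|(\sum|\Delta_nx|^2)^{1/2}\|$ is an equivalent norm [14, Section 2.c]. The seminorms
$$r_n(x)=\Big\|\Big(\sum_{k\ge n}|\Delta_kx|^2\Big)^{1/2}\Big\|$$
decrease to zero. They are of class $C^1$ where they are positive, with $\|r_n'\|\lesssim1$.

For a large integer $M$, choose a nondecreasing $C^1$ function $\phi$ that equals $0$ on $[0,4^{-M}]$, equals $1$ on $[2^{-M},\infty)$, and satisfies $t\phi'(t)\le2/M$. Put
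$$Rx=\sum_n\phi(r_n(x))\Delta_nx.$$
This sum is locally finite, so $R$ is of class $C^1$. Also $\|Rx-x\|\lesssim2^{-M}$, and
$$R'(x)h=\sum_n\phi(r_n(x))\Delta_nh+\sum_n\phi'(r_n(x))\,(r_n'(x)h)\,\Delta_nx.$$
By Abel summation, the first sum has norm at most $\|h\|$.

Split the second sum into $M$ groups according to $2^{-k-1}<r_n(x)\le2^{-k}$, $M\le k<2M$. The square function $g_k$ of each group satisfies $\|g_k\|\lesssim\|h\|/M$. With $p_1=\min\{p,2\}$,
$$\Big\|\Big(\sum_kg_k^2\Big)^{1/2}\Big\|\le\Big(\sum_k\|g_k\|^{p_1}\Big)^{1/p_1}\lesssim M^{1/p_1-1}\|h\|.$$
Thus $\sup\|R'\|\le1+o(1)$ as $M\to\infty$.

Let $\zeta$ be a random Haar series with independent coefficients. Give the coefficients smooth densities with supports so small that $\|\zeta\|\le2^{-M}$. The mapping $U_1(x)=\mathbb E\,U(x+\zeta)$ is $L$-Lipschitz on $B(x_0,2r-2^{-M})$. Its restriction to the span of finitely many Haar functions is a convolution with a smooth kernel, and hence is of class $C^1$. For large $M$, the mapping $\tilde U=U_1\circ R$ has the required properties. ∎

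**Theorem 2.8.** *Let $E=L_p(0,1)$, $1<p<\infty$, and $C=\{x:|x|\le1\text{ a.e.}\}$. There is a nonexpansive mapping $T:E\to E$ of class $C^1$ with $F(T)=C$ and*
$$\|T'(x)-T'(y)\|\le25\|x-y\|\qquad\text{for all } x\in E,\ y\in C.$$
*If $p\ne2$, no nonexpansive self-mapping of $E$ with fixed point set $C$ has a uniformly continuous derivative on a neighborhood of a point of $C$.*

*Proof.* The last assertion follows from Theorem 2.5, since $Y_c=E$. For the first, put
$$Vx=(|x|-1)^+\operatorname{sgn}x,\qquad d=d(x)=\|Vx\|=\operatorname{dist}(x,C),\qquad\varrho=\frac d{1+d}.$$
With a small constant $\delta\in(0,1]$, define
$$w=\delta d\varrho^p,\qquad A_0x=d\,Vx+w\,x.$$
Since $\|x\|\le1+d$ and $x\,Vx\ge0$ pointwise, we have $d^2\le\|A_0x\|\le2d^2$.

We first estimate $A_0$ along a segment outside $C$ with unit direction $h$. At all but countably many points $x$ of the segment, the derivative of $V$ along it is $g=\mathbf 1_{\{|x|>1\}}h$. Put $\tau=\|g\|$, $y=Vx/d$ and $Q=\langle\cdot,Jy\rangle y$. The derivative of $A_0$ along the segment is
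$$\dot A_0=d(g+Qg)+wh+\dot w\,x,\qquad\text{where } \|\dot w\,x\|\le(p+1)w\tau/\varrho.$$

The projection $Q$ has norm one, so $\|g+Qg\|\ge2\|Qg\|$. Hence either $\|Qg\|\le\tau/2$ or $\|g+Qg\|\ge\tau$. By uniform convexity, in both cases $\|g-Qg\|\le2\theta\tau$ with $\theta=\theta(p)<1$. The functions $h-g$ and $g-Qg$ are disjointly supported. Therefore
$$\|2dh-d(g+Qg)\|\le2d\big(1-(1-\theta^p)\tau^p\big)^{1/p}\le2d-\kappa d\tau^p,$$
where $\kappa=\kappa(p)>0$.

If $\tau\le\varrho/(2p+2)$, then $\|\dot w\,x\|\le w/2$. Otherwise $\|\dot w\,x\|\le(p+1)\delta d\varrho^{p-1}\tau\le\kappa d\tau^p$, provided that $\delta=\delta(p)$ is small. Thus $\|(2d+w)h-\dot A_0\|\le2d+w/2$. As $w\le d$, this gives
$$\|\lambda h-\dot A_0\|\le\lambda-w/2\qquad\text{for all } \lambda\ge3d.\tag{2.10}$$

Cover $E\setminus C$ by balls $B(x_k,r_k/2)$, $k\ge1$, such that on $B(x_k,2r_k)$ the functions $d$ and $w$ stay within a factor $2$ of their positive values $d_k$ and $w_k$ at $x_k$. Take radial $C^1$ functions $0\le\phi_k\le1$ equal to $1$ on $B(x_k,r_k/2)$ and to $0$ outside $B(x_k,3r_k/4)$. Then $\psi_k=\phi_k\prod_{i<k}(1-\phi_i)$ is a locally finite partition of unity on $E\setminus C$, and each $\psi_k'$ is bounded. Choose $\varepsilon_k>0$ with
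$$\varepsilon_k\le\tfrac18\min\{d_k^2,w_k\},\qquad\varepsilon_k\sup\|\psi_k'\|\le2^{-k}w_k/32.$$

By (2.10), $U_k=6d_kI-A_0$ has Lipschitz constant at most $6d_k-w_k/4$ on $B(x_k,2r_k)$. Apply Lemma 2.7 with $\varepsilon_k$ and put $A_k=6d_kI-\tilde U_k$. On $B(x_k,r_k)$ we obtain
$$\|A_k-A_0\|\le\varepsilon_k,\qquad\|A_k'\|\le24d,\qquad\langle A_k'h,Jh\rangle\ge\frac w{16}\|h\|^p.$$

Define $A=\sum\psi_kA_k$ outside $C$, and $A=0$ on $C$. Then $\|A-A_0\|\le d^2/2$, so the zero set of $A$ is $C$ and $\|A\|\le3d^2$. Outside $C$, since $\sum\psi_k'=0$,
$$A'h=\sum_k\psi_kA_k'h+\sum_k(\psi_k'h)(A_k-A_0).$$
The last sum has norm at most $w\|h\|/16$. Hence $A'(x)$ is accretive and $\|A'(x)\|\le25d(x)$. These bounds show that $A$ is of class $C^1$ on all of $E$, with $A'=0$ on $C$, and that $A$ is accretive.

Accretivity gives $\|(I+tA'(x))h\|\ge\|h\|$ for $0\le t\le1$, so $I+A'(x)$ is invertible by the method of continuity. The range of $I+A$ is therefore open. It is also closed, because $I+A$ does not decrease distances. Thus $T=(I+A)^{-1}$ is a nonexpansive $C^1$ mapping of $E$ with $F(T)=C$. Finally,
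$$\|I-T'(x)\|=\|A'(Tx)T'(x)\|\le25\,d(Tx)\le25\,d(x).$$
In particular $T'=I$ on $C$, and the stated inequality follows. ∎

**Remark.** The segment in Theorem 2.4 cannot be replaced by a point. The mapping $A(x)=\|x\|x$ is accretive, its derivative is uniformly continuous on bounded sets, and $A'(0)=0$. The theorem also fails for $p=2$, as the gradient of the convex function $\|x-\int_0^1x\|^3$ shows, with $e=\mathbf 1$.

## References

[1] T. Andô, *Contractive projections in $L_p$ spaces,* Pacific J. Math. **17** (1966), 391–405.

[2] D. Azagra and J. Ferrera, *Every closed convex set is the set of minimizers of some $C^\infty$-smooth convex function,* Proc. Amer. Math. Soc. **130** (2002), 3687–3692.

[3] B. Beauzamy, *Projections contractantes dans les espaces de Banach,* Séminaire d'analyse fonctionnelle, École Polytechnique (1977–1978), exp. 16.

[4] B. Beauzamy and B. Maurey, *Points minimaux et ensembles optimaux dans les espaces de Banach,* J. Funct. Anal. **24** (1977), 107–139.

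[5] Y. Benyamini and J. Lindenstrauss, Geometric Nonlinear Functional Analysis, Vol. 1, Amer. Math. Soc., Providence, 2000.

[6] S.J. Bernau and H.E. Lacey, *The range of a contractive projection on an $L_p$-space,* Pacific J. Math. **53** (1974), 21–41.

[7] R.E. Bruck, *Properties of fixed-point sets of nonexpansive mappings in Banach spaces,* Trans. Amer. Math. Soc. **179** (1973), 251–262.

[8] Ng. Buong, *Projection regularization method for convex feasibility problems in Banach spaces,* Int. J. Math. Analysis **2** (2008), 1125–1133.

[9] Ng. Buong and T.M. Tuyen, *Regularization inertial proximal point algorithm for convex feasibility problems in Banach spaces,* Int. J. Math. Analysis **3** (2009), no. 12, 549–561.

[10] V. Davis and P. Enflo, *Contractive projections on $l_p$ spaces,* in: Analysis at Urbana I, London Math. Soc. Lecture Note Ser. **137**, 1989, 151–161.

[11] *Finite-codimensional geometry and nonlinear rigidity in Banach spaces,* preprint, arXiv:2612.43981.

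[12] P. Hájek and M. Johanis, *Smooth approximations,* J. Funct. Anal. **259** (2010), 561–582.

[13] B. Lins, *Real analytic nonexpansive maps on polyhedral normed spaces,* arXiv:2407.16671.

[14] J. Lindenstrauss and L. Tzafriri, Classical Banach Spaces II, Springer, Berlin, 1979.

[15] M. Martín, J. Merí and M. Popov, *On the numerical radius of operators in Lebesgue spaces,* J. Funct. Anal. **261** (2011), 149–168.

[16] N. Moulis, *Approximation de fonctions différentiables sur certains espaces de Banach,* Ann. Inst. Fourier **21** (1971), 293–345.

[17] R.T. Rockafellar, Convex Analysis, Princeton Univ. Press, Princeton, 1970.
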